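# When Can a Nonlinear Stream Evaluation Support Approximate Dynamic Programming? Effective Rank, Contextual Entropy, and Bellman Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many coordinates a value function needs in order to evaluate a criterion of the expected-reward stream within error $\varepsilon$ on every finite Markov reward process. A backup averages the successors' value vectors and then applies an arbitrary, possibly discontinuous, map. Sweeps are synchronous, and the criterion has a finite horizon of order $N$. For every such criterion, the least dimension is polynomially equivalent, up to powers of $\log N$, to an effective temporal rank: a Hankel rank plus a normalized squared Gaussian width. These bounds are uniform in $\varepsilon$. They lose a constant factor in accuracy, and the converse also shrinks the reward range by a constant factor. For criteria that are 1-Lipschitz in the sup norm, the equivalence is linear, up to factors polynomial in $(\log N)/\varepsilon$ in both dimension and accuracy. In the same sense, both quantities equal the metric entropy of Xu's one-hole substitution test. That test therefore suffices for an approximate multi-successor Bellman recursion.

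## 1. Introduction

A fixed policy turns a Markov decision process into a Markov reward process, with transition matrix $P$, reward vector $r$ and initial law $\mu$. Its expected stage rewards form the stream
$$g=(\mu r,\ \mu Pr,\ \mu P^2r,\ldots),$$
and an evaluation $E$ assigns it the value $E(g)$. Dynamic programming tries to obtain this number from a recursion
$$Z_{t+1}(s)=T\Big(r(s),\sum_{s'}P(s'\mid s)Z_t(s')\Big),\qquad Z_t(s)\in\mathbb R^k, \tag{1.1}$$
in which $T$ does not depend on the process. Geometric discounting needs $k=1$. Any criterion can be handled by storing the stream up to its horizon. The question is which criteria need far fewer coordinates than that.

Xu [1] proved that, for a linear criterion with summable weights, the least dimension of an exact continuous autonomous state is the Hankel rank of the weights. That theorem does not cover nonlinear criteria, approximation or discontinuous encodings. It is also formulated for substitutions into one continuation at a time, and [1] does not claim that this test suffices for a backup with several successors. We address these four points together for recursions of the form (1.1).

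### 1.1 Measures of memory and main results

Let $E$ depend on the first $N/2$ rewards, each in $[-1,1]$, and put $\ell=1+\log_2N$. Let $K(E,\varepsilon)$ be the least dimension of a recursion (1.1) that evaluates $E$ within $\varepsilon$.

Two kinds of linear statistics are cheap to propagate. A shift-invariant space $U$ of weights can be propagated exactly with $\dim U$ coordinates, as in [1]. A set $\mathcal V$ of weights, whatever its linear dimension, can be propagated within $\varepsilon$ using $\omega(\mathcal V)^2/\varepsilon^2$ coordinates up to logarithms, where
$$\omega(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\Big|\sum_{n<N}\sqrt{n+1}\,G_nv_n\Big| \tag{1.2}$$
and the $G_n$ are independent standard Gaussians. The *effective temporal rank* $\rho(E,\varepsilon)$ is the least total cost of statistics of these two kinds that determine $E$ within $\varepsilon$.

The first principal result says that there is no third mechanism. With no regularity assumption on $E$ or $T$, Theorem 3.1 gives
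$$K(E,2\varepsilon)\le C\ell^8\big(1+\rho(E,\varepsilon)\big),\qquad \rho\big(E(\tfrac12\,\cdot),\,C\varepsilon\big)\le\big(\ell\,(1+K(E,\varepsilon))\big)^C,$$
where $C$ is an absolute constant.

The second principal result concerns evaluations that are 1-Lipschitz in the sup norm. Let $h(E,\varepsilon)$ be the logarithm of the number of classes of continuations that one-hole contexts distinguish at accuracy $\varepsilon$. Theorem 4.1 shows that each of $1+K$, $1+\rho$ and $1+h$ at accuracy $\varepsilon\le1$ is at most $(\ell/\varepsilon)^C$ times any other at accuracy $(\varepsilon/\ell)^C$. The quantity $h$ describes a single compression of a single continuation. A recursion must compress repeatedly and on all branches at once. The theorem shows that this costs only powers of $\ell/\varepsilon$.

### 1.2 Positioning and scope

The results concern policy evaluation. The architecture differs from that of [1] in two ways. Linear averaging over successors replaces continuity as the assumption that prevents set-theoretic coding. Also, the state need not be a function of the stream alone, and our construction stores the sweep number modulo $N$. A state never knows how many rewards will later be placed in front of it, so the scalar calendar-time recursion discussed in [1] remains unavailable.

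Section 2 gives the definitions. Sections 3 and 4 prove the two theorems, Section 5 computes benchmarks, and Section 6 discusses earlier work and limitations.

## 2. Setup and complexity notions

### 2.1 Evaluations and Bellman recursions

Fix a power of two $N\ge2$, and let $Q=[-1,1]^N$, with coordinates indexed from $0$. An *evaluation* is a function $E:Q\to\mathbb R$ that depends only on the first $N/2$ coordinates. Finite vectors are padded with zeros or truncated as needed. We write $S$ for the left shift, $c\oplus x$ for prefixing, and $Jx=0\oplus x$. In estimates, $c$ and $C$ denote positive absolute constants.

A product-continuous evaluation of infinite streams is uniformly approximated by its truncations, by compactness. A uniform change of size $\eta$ alters each accuracy below by at most $2\eta$. The results therefore apply to such evaluations, with $N/2$ an effective horizon.

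**Definition (Bellman dimension).** A *recursion of dimension $k$* consists of $z_0\in\mathbb R^k$ and arbitrary maps $T:[-1,1]\times\mathbb R^k\to\mathbb R^k$ and $o:\mathbb R^k\to\mathbb R$. It is run by (1.1) from $Z_0\equiv z_0$. It is *$\varepsilon$-accurate* if
$$|o(\mu Z_t)-E(g)|\le\varepsilon$$
for all $t\ge N$, all finite Markov reward processes with rewards in $[-1,1]$, and all initial laws $\mu$. The least such dimension is $K(E,\varepsilon)$.

Storing the stream shows that $K(E,\varepsilon)\le N$.

Let $\mathcal R_t\subset[-1,1]^t\times\mathbb R^k$ be the set of pairs $((\mu P^nr)_{n<t},\mu Z_t)$ arising from all processes. Taking disjoint unions of processes and adding new initial states gives
$$\mathcal R_0=\{(\varnothing,z_0)\},\qquad \mathcal R_{t+1}=\operatorname{conv}\{(c\oplus x,T(c,z)):|c|\le1,\ (x,z)\in\mathcal R_t\}. \tag{2.1}$$
Every $x\in[-1,1]^t$ occurs in $\mathcal R_t$. Call $x,x'$ *confusable at time $t$* if $(x,z),(x',z)\in\mathcal R_t$ for some $z$. Confusable pairs form a convex set, and they remain confusable after a common prefix. If the recursion is $\varepsilon$-accurate and $t\ge N$, their values differ by at most $2\varepsilon$.

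Let $D_t$ be the set of differences of confusable pairs. It is convex and symmetric, and $JD_t\subset D_{t+1}$.

### 2.2 Effective temporal rank

For $\mathcal V\subset\mathbb R^N$, write $\|x\|_{\mathcal V}=\sup_{v\in\mathcal V}|\langle v,x\rangle|$. Put
$$\|v\|_*^2=\sum_n(n+1)v_n^2.$$
This is the squared Hilbert–Schmidt norm of the Hankel matrix $H_v=(v_{i+j})$. On $\mathbb R^N$, Cauchy–Schwarz gives $\|v\|_1\le\sqrt\ell\,\|v\|_*$.

**Definition (Effective temporal rank).** Let $U$ be a finite-dimensional space of real sequences with $SU\subset U$, and let $\mathcal V\subset\mathbb R^N$ be nonempty and bounded. The pair $(U,\mathcal V)$ *controls $E$ within $\varepsilon$* if
$$|E(x)-E(y)|\le\varepsilon+\|x-y\|_{\mathcal V}\qquad\text{for all }x,y\in Q\text{ with }x-y\perp U. \tag{2.2}$$
Let $\rho(E,\varepsilon)$ be the infimum of $\dim U+\omega(\mathcal V)^2/\varepsilon^2$ over such pairs. Let $\rho_0(E,\varepsilon)\ge\rho(E,\varepsilon)$ be the same infimum restricted to $U=\{0\}$.

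By the mean value theorem, (2.2) holds whenever $E$ is within $\varepsilon/2$ of a differentiable function whose gradients lie in $U+\mathcal V$. The window $Q$ is twice as long as the horizon because our recursion restarts its linear statistics periodically.

### 2.3 Contextual entropy

Compositions of the one-hole contexts of [1] have the form
$$B[x]=u\oplus(px+(1-p)y),$$
where $u$ is a finite word of rewards, $p\in[0,1]$ and $y\in Q$. We also allow $u$ to be empty. Define
$$d_E(x,x')=\sup_B|E(B[x])-E(B[x'])|.$$
The *contextual entropy* $h(E,\varepsilon)$ is the natural logarithm of the least number of sets of $d_E$-diameter at most $\varepsilon$ that partition $Q$.

### 2.4 Two consequences of averaging

We repeatedly use the following fact. A compact set in a $k$-dimensional space contains at most $k$ vectors that generate all its elements with coefficients in $[-1,1]$. To see this, take a basis of its span, chosen from the set, of maximal determinant. We call these vectors a *spanner*.

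Call $w\in\mathbb R^t$ *readable at time $t$* if $|\langle w,d\rangle|\le1$ for all $d\in D_t$. For $t\ge N$, let $\mathcal W_t$ be the set of $w\in\mathbb R^N$ that are readable at time $t$. It is closed, convex and symmetric, and $S\mathcal W_{t+1}\subset\mathcal W_t$.

**Lemma 2.1 (Linear readouts).** Consider a recursion of dimension $k\ge1$.

(a) If $w$ is readable at time $t$, there is $\alpha_w\in\mathbb R^k$ such that
$$|\langle w,x-x'\rangle-\langle\alpha_w,z-z'\rangle|\le1\qquad\text{for all }(x,z),(x',z')\in\mathcal R_t.$$

(b) For each $t\ge N$ there is a subspace $V_t\subset\mathbb R^N$ of dimension at most $k$ such that every element of $\mathcal W_t$ is within $\|\cdot\|_1$-distance $k$ of $V_t$.

(c) Let $M\ge1$. A set of weights readable at time $t$, with $\|w\|_1\le M$ and pairwise $\|\cdot\|_1$-distances greater than $3$, has at most $(3kM)^k$ elements.

*Proof.* (a) The points $(\langle w,x-x'\rangle,z-z')$ form a symmetric convex subset of $\mathbb R\times\mathbb R^k$. It meets the first axis inside $[-1,1]$. By Hahn–Banach, some linear functional that equals $1$ at $(1,0)$ is bounded by $1$ on this set. Write it as $(a,\zeta)\mapsto a-\langle\alpha_w,\zeta\rangle$.

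Since $x-x'$ ranges over $[-2,2]^t$, part (a) implies
$$\sum_ic_i\alpha_{w_i}=0\quad\Longrightarrow\quad\Big\|\sum_ic_iw_i\Big\|_1\le\tfrac12\sum_i|c_i|. \tag{2.3}$$

(b) For a finite set of readable weights, choose a spanner $(\alpha_{w_i})$ and write $\alpha_w=\sum_ic_i(w)\alpha_{w_i}$. By (2.3), $\|w-\sum_ic_i(w)w_i\|_1\le(k+1)/2\le k$. Compactness of the Grassmannian gives one subspace for all of $\mathcal W_t$.

(c) Use the same coefficients on any finite subset. If $\|c(w)-c(w')\|_\infty\le1/(kM)$, then (2.3) gives $\|w-w'\|_1\le\frac32+1$. The cube $[-1,1]^k$ is covered by $(3kM)^k$ cubes of side $1/(kM)$. ∎

**Lemma 2.2 (Rounding by a small mixture).** Let $z_1,\ldots,z_n\in\mathbb R^k$, $k\ge1$, and let $0<\theta<1$. The indices can be colored with at most $(4k/\theta)^k$ colors, and points $y_i\in\operatorname{conv}\{z_j\}$ can be chosen, so that $(1-\theta)z_i+\theta y_i$ depends only on the color of $i$.

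*Proof.* We may assume that the points affinely span $\mathbb R^k$. Choose a simplex of maximal volume among them, and affine coordinates in which its vertices are $0,e_1,\ldots,e_k$. Then all $z_i$ lie in $[-1,1]^k$, and their convex hull contains $[0,1/k]^k$. Round $(1-\theta)z_i$ upward to the grid $(\theta/k)\mathbb Z^k$, and use the grid point as the color. ∎

## 3. Effective temporal rank and Bellman dimension

**Theorem 3.1 (Characterization for arbitrary evaluations).** Let $E$ be any evaluation in the sense of Section 2.1, let $\varepsilon>0$ and $0<\lambda<1$, and put $E_\lambda(x)=E(\lambda x)$. Then
$$K(E,2\varepsilon)\le C\ell^8\big(1+\rho(E,\varepsilon)\big), \tag{3.1}$$
$$\rho\Big(E_\lambda,\frac{500\,\varepsilon}{1-\lambda}\Big)\le\big(\ell\,(1+K(E,\varepsilon))\big)^C. \tag{3.2}$$

We first construct the recursion. For the converse, we find three times such that the weights readable at all three have the required structure.

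### 3.1 A recursion built from nonlinear block summaries

We use the following result of Narayanan and Nelson [2, Corollary 3.2 and Lemma 3.1], which sharpens a construction of Mahabadi et al. [3].

**Lemma (Terminal compression).** Let $b_1,\ldots,b_M\in\mathbb R^n$ and $0<\eta<1$. For some $m\le C\eta^{-2}\log(2M)$, there are $a_1,\ldots,a_M\in\mathbb R^m$ and a map $\Phi:\mathbb R^n\to\mathbb R^m$ such that, for all $i$ and $y$,
$$\|a_i\|_2\le\|b_i\|_2,\qquad\|\Phi(y)\|_2\le\|y\|_2,\qquad|\langle a_i,\Phi(y)\rangle-\langle b_i,y\rangle|\le\eta\|b_i\|_2\|y\|_2.$$

To obtain this normalization, use their matrix $\Pi$ with distortion $\eta/2$ and put $a_i=\Pi b_i/(1+\eta/2)$.

**Lemma 3.2 (Finitely many weights).** Let $\mathcal G\subset\mathbb R^N$ be finite, with $\|v\|_*\le\sigma$ on $\mathcal G$, and let $0<\delta\le\ell\sigma$. There is a family of backups, indexed by the number $a<N$ of backups performed, of dimension at most
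$$C\ell^4\sigma^2\delta^{-2}\log(2N|\mathcal G|),$$
such that streams $x,x'$ confusable after $a$ backups satisfy $\|x-x'\|_{\mathcal G}\le\delta$.

*Proof.* Put $\eta=\delta/(3\ell^{3/2}\sigma)$. Let $m$ be the dimension bound in the compression lemma for $N|\mathcal G|$ vectors.

*Blocks.* Number the backups $1,2,\ldots$. The $i$th block of level $j$ consists of the backups in $((i-1)2^j,i2^j]$. It is *formed* once $a\ge(i+1)2^j-1$, which happens after its two halves are formed. It is *active* until its parent is formed.

The number of formed blocks of level $j$ is $\max\{0,\lfloor(a+1)/2^j\rfloor-1\}$, so each level has at most two active blocks. There are thus at most $2\ell$ active blocks, and they partition the stream. An active block of level $j$ occupies stream positions $[t,t+2^j)$ with $t\ge2^j-1$.

*Summaries.* For $v\in\mathcal G$, write $v^{j,t}=(v_t,\ldots,v_{t+2^j-1})$. We define test vectors $a_{j,t}^v\in\mathbb R^m$ with $\|a_{j,t}^v\|_2\le\|v^{j,t}\|_2$, starting from $a_{0,t}^v=v_te_1$. Given level $j$, apply the compression lemma to the vectors
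$$(a_{j,t}^v,\ a_{j,t+2^j}^v)\in\mathbb R^{2m},\qquad v\in\mathcal G,\ t<N.$$
This yields the vectors $a_{j+1,t}^v$ and a map $\Phi_j$. Tests with $t\ge N$ are zero.

Call $z\in\mathbb R^m$ *valid* for $x\in[-1,1]^{2^j}$ if $\|z\|_2\le2^{j/2}$ and
$$|\langle a_{j,t}^v,z\rangle-\langle v^{j,t},x\rangle|\le j\eta\,2^{j/2}\|v^{j,t}\|_2\qquad\text{for all }v,t.$$
The vector $ce_1$ is valid for the single reward $c$. If $z,z'$ are valid for $x,x'$, then $\Phi_j(z,z')$ is valid for $x\oplus x'$. Indeed, the new error is at most $\eta2^{(j+1)/2}\|v^{j+1,t}\|_2$, and by Cauchy–Schwarz the two old errors sum to at most $j$ times this amount.

*The recursion.* Keep one summary for each active block. A backup inserts $ce_1$ and applies $\Phi_j$ whenever a block of level $j+1$ is formed. Validity is a convex condition on the pair $(x,z)$. By (2.1), all summaries therefore remain valid under averaging over successors.

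Suppose that $x,x'$ have the same summaries. Since $n+1\ge2^j$ throughout an active block of level $j$,
$$|\langle v,x-x'\rangle|\le2\ell\eta\sum_{\text{active blocks}}2^{j/2}\|v^{j,t}\|_2\le2\ell\eta\sqrt{2\ell}\,\|v\|_*\le\delta.\qquad∎$$

*Proof of (3.1).* Let $(U,\mathcal V)$ control $E$ within $\varepsilon$, and put $\omega=\omega(\mathcal V)$. Since $K\le N$, we may assume $\omega^2/\varepsilon^2\le N$.

Every $v\in\mathcal V$ has $\|v\|_*\le2\omega$. Put $s_j=2^{1-j}\omega$. By Sudakov's inequality [4], $\mathcal V$ has an $s_j$-net in $\|\cdot\|_*$ with at most $\exp(C\omega^2/s_j^2)$ points. For $j=0$ take the net $\{0\}$. Let $j_*\le C\ell$ be the first index with $s_{j_*}\le\varepsilon/(4\sqrt\ell)$.

Differences of successive net points give
$$v=v_1+\cdots+v_{j_*}+e,\qquad v_j\in\mathcal G_j,\quad\|e\|_1\le\varepsilon/4.$$
Here $\log|\mathcal G_j|\le C\omega^2/s_j^2$, and the elements of $\mathcal G_j$ have $\|\cdot\|_*$-norm at most $3s_j$.

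Apply Lemma 3.2 to each $\mathcal G_j$ with $\delta=\varepsilon/(2j_*)$. The total dimension is at most $C\ell^8\omega^2/\varepsilon^2$. Add $\dim U$ coordinates that carry the statistics $\langle u,x\rangle$, $u\in U$, through
$$\langle u,c\oplus x\rangle=u_0c+\langle Su,x\rangle. \tag{3.3}$$
After $a<N$ backups, confusable streams satisfy $x-x'\perp U$ and $\|x-x'\|_{\mathcal V}\le\varepsilon$. Hence $|E(x)-E(x')|\le2\varepsilon$.

Run two copies of this scheme. Restart one at the multiples of $N$ and the other at the times congruent to $N/2$ modulo $N$. One more coordinate stores $t\bmod N$. It is the same at all states, so averaging preserves it, and the combined backup is a single map $T$.

For $t\ge N$, one copy has performed $a\in[N/2,N)$ backups since its restart. Output $E(x')$ for any $x'\in[-1,1]^a$ consistent with that copy's state. Since $E$ depends only on the first $N/2$ rewards, the error is at most $2\varepsilon$. ∎

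### 3.2 Weights readable at two suitable times are close to low rank

The Adamyan–Arov–Krein theorem [5] states that a bounded Hankel operator $H$ is within operator norm $\sigma_{r+1}(H)$ of a Hankel operator of rank at most $r$. Here $\sigma_{r+1}$ is the $(r+1)$st singular value. For real $H$, taking real parts gives a real approximant of rank at most $2r$.

**Lemma 3.3 (From approximate to exact invariance).** Let $w\in\mathbb R^N$, $a\ge0$ and $r\ge1$. Suppose that every shift of $w$ is within $\|\cdot\|_1$-distance $a$ of a fixed subspace of $\mathbb R^N$ of dimension at most $r$. Then some real sequence $u$ satisfies
$$\operatorname{rank}H_u\le2\ell r,\qquad\sum_{n<2N}|w_n-u_n|\le8\ell\sqrt{\ell r}\,a.$$

*Proof.* The matrix $H=H_w$ vanishes outside its $N\times N$ corner. By hypothesis, $H=R+\Delta$ with $\operatorname{rank}R\le r$ and $\|\Delta\|_{\infty\to\infty}\le a$. Thus $H^\ell-\Delta^\ell$ has rank at most $\ell r$, while $\|\Delta^\ell\|_{2\to2}\le\sqrt N a^\ell$. Because $H$ is symmetric,
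$$\sigma_{\ell r+1}(H)^\ell=\sigma_{\ell r+1}(H^\ell)\le\sqrt N a^\ell.$$
Hence $\sigma_{\ell r+1}(H)\le2a$. Choose a real $u$ of Hankel rank at most $2\ell r$ such that $f=w-u$ satisfies $\|H_f\|_{2\to2}\le2a$.

For $L=1,2,4,\ldots,N$, let $\phi=\operatorname{sign}(f)1_{[L,2L)}$ and $b=\langle f,\phi\rangle$. Consider the matrix
$$\Psi_{st}=\langle S^sf,S^t\phi\rangle=(H_fS^t\phi)_s,\qquad0\le s,t<L.$$
Its diagonal entries equal $b$, and $\|\Psi\|_{\rm HS}\le2aL$. Replacing each $S^sw$ by its approximant changes each entry by at most $a$, and produces a matrix $\Psi'$ of rank at most $3\ell r$. Therefore
$$L(b-a)\le\operatorname{tr}\Psi'\le\sqrt{3\ell r}\,\|\Psi'\|_{\rm HS}\le3aL\sqrt{3\ell r}.$$
So $b\le4a\sqrt{3\ell r}$. Sum over the $\ell$ values of $L$ and use $|f_0|\le2a$. ∎

A recursion that counts its sweeps can make an arbitrary weight readable at one time. Intersecting with one more well-chosen time removes the large accidental weights.

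**Lemma 3.4 (A common low-rank part).** For a recursion of dimension $k\ge1$, there are a time $t_2\ge N$, a shift-invariant space $U$, and a number $M\ge1$, with $\dim U\le(k\ell)^C$ and $M\le(k\ell)^C$, such that the following holds. For every $w\in\mathcal W_{2N}\cap\mathcal W_{t_2}$, some $u\in U$ satisfies
$$\sum_{n<2N}|w_n-u_n|\le M.$$

*Proof.* All distances are in $\|\cdot\|_1$. With $V_t$ from Lemma 2.1(b), define the closed symmetric convex sets
$$Y_t=\{y\in V_{2N}:\operatorname{dist}(y,\mathcal W_t)\le k\}.$$

Each $Y_t$ is a linear subspace plus a compact set. Given finitely many of them, choose a basis for the sum of these subspaces, consisting of vectors from the subspaces. Then choose a spanner in the quotient by that sum. We obtain at most $k$ vectors $y_i$, each from one of the sets, such that every element of their union equals $\sum_ic_iy_i$. For each $i$, either $|c_i|\le1$ or the whole line through $y_i$ lies in its set.

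Say that a tuple of times *covers* $t$ if every element of $Y_t$ is a sum of at most $k$ elements of the sets $Y_\tau$ indexed by the tuple. Among any $2k+1$ times, all but at most $k$ are covered by the other $2k$.

Draw times independently and uniformly from $[N,N+12kN)$. By exchangeability, some fixed time $t_2$ is covered by a random $2k$-tuple with probability greater than $1/2$. Adding $s<N$ to every entry changes the law of the tuple by at most $1/6$ in total variation. So the shifted tuple covers $t_2$ with probability at least $1/3$.

Take $2\ell$ independent tuples. Since $N(2/3)^{2\ell}<1$, there is a set $\Theta$ of at most $4k\ell$ times such that $\Theta+s$ covers $t_2$ for every $0\le s<N$.

Put $V=\sum_{\tau\in\Theta}V_\tau$, which has dimension at most $r=4k^2\ell$. If $y\in Y_{\tau+s}$, then $S^sy$ is within $k$ of $\mathcal W_\tau$, and hence within $2k$ of $V_\tau$. Consequently every shift of every $y\in Y_{t_2}$ is within $2k^2$ of $V$.

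Now choose the vectors $y_i$ above for the single set $Y_{t_2}$. Apply Lemma 3.3 to each with $a=2k^2$. If the line through $y_i$ lies in $Y_{t_2}$, scaling shows that we may use $a=0$ instead. Let $U$ be spanned by all shifts of the resulting sequences.

Then $\dim U\le2k\ell r$, and every element of $Y_{t_2}$ is within $16k^3\ell\sqrt{\ell r}$ of $U$ on $[0,2N)$. Finally, every $w\in\mathcal W_{2N}\cap\mathcal W_{t_2}$ is within $k$ of a point of $V_{2N}$, and that point belongs to $Y_{t_2}$. ∎

### 3.3 Every sparse set of dates is forgotten at some time

Call a set $A$ of nonnegative integers *$\kappa$-sparse* if $|A\cap[0,L)|\le L/\kappa$ for all integers $L\ge1$.

**Lemma 3.5 (Forgetting).** There is an absolute constant $C_0$ with the following property. Consider a recursion of dimension $k\ge1$. Let $0<\eta\le1$, and let $A$ be $\kappa$-sparse with $\kappa\ge(k\ell/\eta)^{C_0}$. Then there is $t\in[N,2N)$ such that
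$$\sup_{d\in D_t}\langle w,d\rangle\ge2\|w1_A\|_1-\eta\|w\|_1\qquad\text{for all }w\in\mathbb R^t.$$

*Proof.* Put
$$\theta=\eta/8,\qquad q=k\log(4k/\theta),\qquad m=\lceil128q\ell^2/\eta^2\rceil.$$
Choose $C_0$ so that $\kappa\ge32m\ell/\eta$.

For $1\le\tau<2N$, let $L$ be the largest power of two dividing $\tau$, and define the integer intervals
$$I_\tau=(\tau-L,\tau],\qquad F_\tau=[\tau,\tau+L).$$
For each $t<2N$, the blocks $I_\tau$ with $t\in F_\tau$ partition the backups $1,\ldots,t$, according to the binary expansion of $t$. At time $t$, backup $i$ occupies stream position $t-i$.

We construct states $s_\tau$ inductively, starting from $s_0=z_0$.

*One block.* Fix $\tau$. For $x\in\{-1,0,1\}^{I_\tau}$, let $z(x)$ be the state obtained by backing up these rewards from $s_{\tau-L}$. Color the vectors $x$ by Lemma 2.2, using at most $e^q$ colors. For a color class $\chi$, let $\zeta_\chi$ be its common rounded state, and put
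$$\operatorname{osc}_\chi(a)=\max_{x,x'\in\chi}\langle a,x-x'\rangle.$$

For $t\in F_\tau$, let $A_t=\{i\in I_\tau:t-i\in A\}$. If $t$ is uniform on $F_\tau$, each $i$ belongs to $A_t$ with probability at most $2/\kappa$. For a probability vector $p$ on the colors, define
$$\operatorname{loss}_\tau(t)=\sup_{\|a\|_1\le1}\Big\{2\|a1_{A_t}\|_1-\sum_\chi p_\chi\operatorname{osc}_\chi(a)\Big\}\ge0.$$
We claim that $p$ can be chosen so that
$$\frac1L\sum_{t\in F_\tau}\operatorname{loss}_\tau(t)\le\frac\eta{2\ell}. \tag{3.4}$$

By the minimax theorem, it suffices to consider a finitely supported random pair $(t,a)$, with $t$ uniform and $\|a\|_1\le1$, and to find one color with
$$\mathbb E\operatorname{osc}_\chi(a)\ge2\,\mathbb E\|a1_{A_t}\|_1-\frac\eta{2\ell}. \tag{3.5}$$

Draw $m$ independent copies $(t_j,a_j)$ and independent uniform signs $\xi_j$. If $i$ belongs to $A_{t_j}$ for exactly one $j$, set $x_i=\xi_j\operatorname{sign}(a_{j,i})$. Otherwise set $x_i=0$. With $O_j=\bigcup_{j'\ne j}A_{t_{j'}}$, we have
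$$\xi_j\langle a_j,x\rangle\ge\|a_j1_{A_{t_j}}\|_1-2\|a_j1_{O_j}\|_1. \tag{3.6}$$
The subtracted term has expectation at most $4m/\kappa$.

The function $f_\chi(a,\xi)=\max_{y\in\chi}\xi\langle a,y\rangle$ takes values in $[-1,1]$ and has mean $\frac12\mathbb E\operatorname{osc}_\chi(a)$. Since $x$ belongs to some color class, Hoeffding's maximal bound gives
$$\mathbb E\|a1_{A_t}\|_1-\frac{4m}\kappa\le\mathbb E\max_\chi\frac1m\sum_jf_\chi(a_j,\xi_j)\le\frac12\max_\chi\mathbb E\operatorname{osc}_\chi(a)+\sqrt{\frac{2q}m}.$$
Our choices of $m$ and $\kappa$ give (3.5), and hence (3.4).

Set $s_\tau=\sum_\chi p_\chi\zeta_\chi$. Suppose that $(y,s_{\tau-L})\in\mathcal R_{\tau-L}$, and choose any $x_\chi\in\chi$ for each color. By Lemma 2.2 and (2.1), we have $(\bar x\oplus y,s_\tau)\in\mathcal R_\tau$ for a block $\bar x$ within sup-distance $2\theta$ of $\sum_\chi p_\chi x_\chi$.

*Combining blocks.* The intervals $F_\tau$ that meet $[N,2N)$ are contained in it. They have at most $\ell$ different lengths, and those of equal length are disjoint. By (3.4), some $t\in[N,2N)$ satisfies
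$$\sum_{\tau:\,t\in F_\tau}\operatorname{loss}_\tau(t)\le\eta/2.$$

Given $w\in\mathbb R^t$, build two streams block by block. For the first, choose in every color a maximizer of the corresponding piece of $w$. For the second, choose a minimizer. Both streams reach $s_t$, so their difference $d$ lies in $D_t$. Summing over the blocks gives
$$\langle w,d\rangle\ge2\|w1_A\|_1-(\eta/2+4\theta)\|w\|_1.\qquad∎$$

### 3.4 From readable weights to the evaluation

**Proposition 3.6 (Structure of a recursion).** For every recursion of dimension $k\ge1$, there are times $t_1,t_2,t_3\ge N$, a shift-invariant space $U$, and a finite set $\mathcal V\subset\mathbb R^N$ with
$$\dim U+\omega(\mathcal V)^2\le(k\ell)^C,$$
such that every $w\in\mathcal W^*=\mathcal W_{t_1}\cap\mathcal W_{t_2}\cap\mathcal W_{t_3}$ can be written on $[0,N)$ as
$$w=u+v+e,\qquad u\in U,\quad v\in\mathcal V,\quad\|e\|_1\le5.$$

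*Proof.* Let $t_1=2N$, and take $t_2,U,M$ from Lemma 3.4. For each $w\in\mathcal W_{t_1}\cap\mathcal W_{t_2}$, fix a residual $w'=(w-u)1_{[0,2N)}$ with $u\in U$ and $\|w'\|_1\le M$.

Append the exact statistics (3.3) to the recursion. The enlarged recursion has dimension $k_1=k+\dim U$, and its confusable differences lie in $D_t\cap U^\perp$. Thus every residual is readable for it at time $2N$.

Put $\kappa=4k_1M^2(k_1\ell M)^{C_0}$. The *spike set*
$$A(w')=\{n:|w'_n|>\kappa M/(n+1)\}$$
is $\kappa$-sparse. Starting from $A=\varnothing$, repeatedly choose a residual with $\|w'1_{A(w')\setminus A}\|_1>1$ and add its spike set to $A$.

Suppose that this is done $m$ times. Let $w'_j$ be the residuals chosen, and let $\phi_j$ be the sign of $w'_j$ on the newly added dates. The $\phi_j$ have disjoint supports. Hence the matrix $\Psi_{ij}=\langle w'_i,\phi_j\rangle$ satisfies
$$\operatorname{tr}\Psi>m,\qquad\|\Psi\|_{\rm HS}\le M\sqrt m.$$

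For a sign vector $\xi$, apply Lemma 2.1(a) to the streams $\pm\sum_j\xi_j\phi_j$. It shows that $\Psi\xi$ is within sup-distance $1/2$ of a fixed subspace of dimension at most $k_1$. Let $\Pi$ be the orthogonal projection onto that subspace. Averaging over $\xi$ gives $\|(I-\Pi)\Psi\|_{\rm HS}^2\le m/4$. Consequently
$$m<\operatorname{tr}((I-\Pi)\Psi)+\operatorname{tr}(\Pi\Psi)\le m/2+M\sqrt{k_1m},$$
so $m<4k_1M^2$.

The process therefore stops with a $(k_1\ell M)^{C_0}$-sparse set $A$. Every residual has mass at most $1$ on its spikes outside $A$.

Apply Lemma 3.5 to the enlarged recursion, this set $A$, and $\eta=1/M$. Call the resulting time $t_3$. If $w\in\mathcal W^*$, the restriction of $w'$ to $[0,t_3)$ is readable at time $t_3$ for the enlarged recursion. The lemma gives $\|w'1_{A\cap[0,N)}\|_1\le1$. So $w'$ has mass at most $2$ on all its spikes in $[0,N)$.

By Lemma 2.1(c), the residuals of $\mathcal W^*$ contain a $3$-net of at most $(3k_1M)^{k_1}$ points. Restrict these points to $[0,N)$ and set their spikes to zero. Let $\mathcal V$ be the resulting set. The stated decomposition follows.

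Each $v\in\mathcal V$ satisfies $\|v\|_*^2\le\kappa M^2$. The Gaussian maximal inequality gives
$$\omega(\mathcal V)^2\le2\kappa M^2\log(2|\mathcal V|)\le(k\ell)^C.\qquad∎$$

*Proof of (3.2).* Apply Proposition 3.6 to an $\varepsilon$-accurate recursion of dimension $k=K(E,\varepsilon)+1$. Let $D^i$ be the projection of $D_{t_i}$ onto the first $N$ coordinates.

Suppose that $a,a'$ are confusable at time $t_i$ and that $\|y\|_\infty\le1-2p$. On $[0,N)$ we can write $y=pa+(1-p)q$ with $q\in Q$. Mixing both $a$ and $a'$ with $q$ shows that
$$|E(y+pd)-E(y)|\le2\varepsilon\qquad\text{for }d\in D^i,\ \|y\|_\infty\le1-2p. \tag{3.7}$$

Let $x,y\in\lambda Q$ with $x-y\perp U$, and put $b=11+\|x-y\|_{\mathcal V}$. Proposition 3.6 gives
$$\sup_{w\in\mathcal W^*}|\langle w,y-x\rangle|\le b-1.$$
The set $\mathcal W^*$ is the polar of $D^1\cup D^2\cup D^3$. In finite dimensions, the closure of a symmetric convex set lies in every strict dilate of that set. The bipolar theorem therefore gives
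$$y-x=b(d_1+d_2+d_3),\qquad d_i\in D^i.$$

Let $n=\lceil6b/(1-\lambda)\rceil$ and $p=b/n$. Move from $x$ to $y$ by repeating the three steps $pd_1,pd_2,pd_3$ a total of $n$ times. Each step starts within $4p$ of the segment $[x,y]$, so (3.7) applies. Hence
$$|E(x)-E(y)|\le6n\varepsilon\le\varepsilon'\big(1+\|x-y\|_{\mathcal V}\big),\qquad\varepsilon'=\frac{500\,\varepsilon}{1-\lambda}.$$
Thus $(U,\varepsilon'\mathcal V)$ controls $E_\lambda$ within $\varepsilon'$. This proves (3.2) and completes the proof of Theorem 3.1. ∎

### 3.5 Interpretation

The reward range shrinks only because (3.7) needs room to translate a confusable pair. For a positively homogeneous evaluation, $E_\lambda=\lambda E$, and the restriction disappears. For a Lipschitz evaluation it can be exchanged for accuracy.

**Corollary 3.7 (Fixed accuracy).** Let $(E^N)$ be a family of evaluations, each 1-Lipschitz in the sup norm. The following are equivalent.

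(i) For every fixed $\varepsilon>0$, $K(E^N,\varepsilon)$ is bounded by a polynomial in $\log N$.

(ii) For every fixed $\varepsilon>0$, $\rho(E^N,\varepsilon)$ is bounded by a polynomial in $\log N$.

*Proof.* One direction is (3.1). For the other, take $\varepsilon<1$ and $1-\lambda=\sqrt\varepsilon$. Since $|E-E_\lambda|\le\sqrt\varepsilon$, the right side of (3.2) also bounds $\rho(E,502\sqrt\varepsilon)$. ∎

## 4. Sufficiency of the one-hole test

We now start from a weaker hypothesis: a partition of continuations that passes the one-hole test. It comes with no update rule and no guarantee for simultaneous substitutions.

**Theorem 4.1 (Contextual entropy determines Bellman dimension).** Let $E$ be an evaluation that is 1-Lipschitz in the sup norm, and let $0<\varepsilon\le1$. Then
$$h(E,3\varepsilon)\le K(E,\varepsilon)\log(32N/\varepsilon), \tag{4.1}$$
$$\rho_0(E,\varepsilon)\le C\ell^{11}\varepsilon^{-7}\,h\big(E,\,c\varepsilon^3\ell^{-5}\big). \tag{4.2}$$
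Consequently, each of $1+K$, $1+\rho$, $1+\rho_0$ and $1+h$ at accuracy $\varepsilon$ is at most $(\ell/\varepsilon)^C$ times any other at accuracy $(\varepsilon/\ell)^C$.

The main step is a tradeoff between concentration and variety. Weights concentrated on a $1/\kappa$ fraction of the dates can have only about a $1/\kappa$ fraction of the available entropy.

### 4.1 Entropy of concentrated weights

**Lemma 4.2.** Let $Q$ be partitioned into at most $e^h$ cells, and let $0<\delta\le1$. Let $\mathcal W$ consist of all $w\in\mathbb R^N$ such that $\|w\|_1\le1$ and
$$|\langle w,J^t(x-x')\rangle|\le\delta$$
for all $t\ge0$ and all $x,x'$ in a common cell. There is a finite set $\mathcal V$ with $\omega(\mathcal V)^2\le C\ell^5h/\delta^3$ such that every element of $\mathcal W$ is within $\|\cdot\|_1$-distance $16\ell^2\delta$ of $\mathcal V$.

*Proof. Layers.* Let $[w]_b$ denote coordinatewise clipping to $[-b,b]$. For powers of two $1\le\kappa\le L\le N$, put $I_L=\{n<N:L\le n+1<2L\}$ and
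$$w^{L,1}=[w]_{1/L}1_{I_L},\qquad w^{L,\kappa}=\big([w]_{\kappa/L}-[w]_{\kappa/(2L)}\big)1_{I_L}\quad(\kappa\ge2).$$
There are at most $\ell^2$ such layers, and they sum to $w$. Each is a coordinatewise 1-Lipschitz function of $w$, has at most $2L/\kappa$ nonzero entries, and satisfies $\|w^{L,\kappa}\|_*^2\le2\kappa$.

Fix $L$ and $\kappa$. Let $\mathcal P\ni0$ be a maximal subset of $\mathcal W$ whose layers have pairwise $\|\cdot\|_1$-distances greater than $16\delta$. It is finite by boundedness. Put $R=\log|\mathcal P|$. We will prove
$$R\le\frac{C\ell h}{\kappa\delta^3}. \tag{4.3}$$
We may assume $|\mathcal P|\ge2$.

*A distribution that is hard to predict.* Let $p=1+1/\ell$ and $\psi(w)=\|w\|_p^2$. On $\mathbb R^N$ we have $\|w\|_p\le\|w\|_1\le2\|w\|_p$. Also, $\psi/2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [6]. Hence every finitely supported random vector $W$ satisfies
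$$\mathbb E\psi(W)-\psi(\mathbb EW)\ge\frac1{4\ell}\mathbb E\|W-\mathbb EW\|_1^2. \tag{4.4}$$

Choose a law $\nu$ on $\mathcal P$ that maximizes
$$\operatorname{Ent}(\nu)+\frac R{10}\,\psi(\mathbb E_\nu w),$$
where $\operatorname{Ent}$ is Shannon entropy. Comparison with the uniform law gives $\operatorname{Ent}(\nu)\ge0.9R$. An atom of mass greater than $3/4$ would give
$$\operatorname{Ent}(\nu)\le0.57+\tfrac14\log(|\mathcal P|-1)<0.9R.$$
So two independent samples from $\nu$ differ with probability at least $1/4$.

Let $w\sim\nu$, and let $Y$ be any finite-valued random variable. Compare $\nu$ with each conditional law of $w$ given $Y$, average over $Y$, and use (4.4). This gives
$$\mathbb E\big\|\mathbb E[w\mid Y]-\mathbb Ew\big\|_1\le\sqrt{\frac{40\,\ell\,I(w;Y)}R}, \tag{4.5}$$
where $I$ denotes mutual information.

*Superposing many tests.* Let $m=\lceil\delta\kappa/16\rceil$. For $j\le m$, draw $w_j,w_j'\sim\nu$ and $t_j$ uniformly from $\{0,\ldots,L-1\}$, all independently. Put $a_j=w_j-w_j'$, and let $A_j$ be the set on which their layers differ. Then
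$$|A_j|\le4L/\kappa,\qquad\|a_j\|_1\le2,\qquad\mathbb E\|a_j1_{A_j}\|_1\ge4\delta.$$

Each set $A_j-t_j$ lies in $[0,N)$ and contains any given date with probability at most $4/\kappa$. If $n$ lies in exactly one of these sets, put $x_n=\operatorname{sign}(a_{j,n+t_j})$ for that $j$. Otherwise put $x_n=0$. As in (3.6),
$$\mathbb E\langle a_1,J^{t_1}x\rangle\ge4\delta-\frac{16(m-1)}\kappa\ge3\delta.$$

Fix a representative of each cell, and let $y$ represent the cell of $x$. The definition of $\mathcal W$ gives
$$\mathbb E\langle w_1-w_1',J^{t_1}y\rangle\ge\delta. \tag{4.6}$$

Let $Y$ consist of the cell of $x$ and the shifts $t_1,\ldots,t_m$. The $w_j$ are independent of each other and of the shifts, so
$$\sum_jI(w_j;Y)\le I(w_1,\ldots,w_m;Y)\le h.$$
By symmetry, $I(w_1;Y)\le h/m$, and likewise for $w_1'$. The vector $J^{t_1}y$ is a function of $Y$ with entries in $[-1,1]$. Thus (4.5) and (4.6) yield
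$$\delta\le2\sqrt{\frac{40\,\ell h}{mR}},$$
which proves (4.3).

*Summing the layers.* By maximality, the layers of $\mathcal P$ form a $16\delta$-net for the corresponding layers of $\mathcal W$. The width $\omega$ of this net is zero if $\mathcal P=\{0\}$. Otherwise it is at most
$$\sqrt{4\kappa\log(2|\mathcal P|)}\le\sqrt{8\kappa R}\le C\sqrt{\ell h/\delta^3}.$$
Let $\mathcal V$ be the Minkowski sum of these nets over all $L$ and $\kappa$. ∎

### 4.2 From single substitutions to simultaneous ones

*Proof of Theorem 4.1.* For (4.1), take an $\varepsilon$-accurate recursion of dimension $k=K(E,\varepsilon)\le N$. The case $k=0$ is immediate. Otherwise choose a finite $\varepsilon/4$-net of $Q$ in the sup norm. For each net point $x$, choose $z(x)$ with $(x,z(x))\in\mathcal R_N$.

Apply Lemma 2.2 with $\theta=\varepsilon/8$. Two net points of the same color are within $\varepsilon/4$ of the two members of a confusable pair. Contexts preserve confusability, so that pair has $d_E$-distance at most $2\varepsilon$.

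Give each point of $Q$ the color of a nearest net point. Since $d_E$ is bounded by the sup distance, every color class has $d_E$-diameter at most $3\varepsilon$. This proves (4.1).

For (4.2), put
$$b=\frac\varepsilon{32},\qquad\delta=\frac\varepsilon{2^{11}\ell^2},\qquad n=\Big\lceil\frac{8\ell}{\delta^2}\Big\rceil,\qquad\varepsilon_0=\frac\varepsilon{2n}\ge c\varepsilon^3\ell^{-5}.$$
Take a partition attaining $h=h(E,\varepsilon_0)$, and obtain $\mathcal W$ and $\mathcal V$ from Lemma 4.2. Let $D\subset[-2,2]^N$ be the closure of the set of vectors $J^t(a'-a)$ with $a,a'$ in a common cell.

If $\|y\|_\infty\le1-2p$, there is a context with prefix $(y_0,\ldots,y_{t-1})$ and hole weight $p$ that sends $a$ to $y$. It sends $a'$ to $y+pJ^t(a'-a)$. By continuity,
$$|E(y+pd)-E(y)|\le\varepsilon_0\qquad\text{for }d\in D,\ \|y\|_\infty\le1-2p. \tag{4.7}$$

We claim that, for $x,y\in Q$,
$$\|x-y\|_{\mathcal V}\le\varepsilon/64\quad\Longrightarrow\quad|E(x)-E(y)|\le\varepsilon. \tag{4.8}$$
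The hypothesis gives $\|x-y\|_{\mathcal W}\le\varepsilon/64+32\ell^2\delta=b$. Replace $x,y$ by $(1-4b)x,(1-4b)y$. This preserves the inequality and changes the difference of their values by at most $\varepsilon/4$.

Since $\mathcal W$ is the polar of $Q\cup\delta^{-1}D$, we can write
$$y-x=bq+(b/\delta)d,\qquad q\in Q,\quad d\in\operatorname{conv}D.$$
Sample $d_1,\ldots,d_n$ independently from a law on $D$ with mean $d$. By Hoeffding's inequality for maxima of partial sums, with probability at least $1-2Ne^{-n\delta^2/8}>0$,
$$\max_{j\le n}\Big\|\sum_{i\le j}(d_i-d)\Big\|_\infty\le\delta n.$$

Fix such a sample, and put $p=b/(\delta n)\le b$. The point $x+p\sum_{i\le j}d_i$ is within $2b$ of $x+(j/n)(y-x)$. Its sup norm is therefore at most $1-2b$, so (4.7) applies to every step. The last point is within $2b$ of $y$. The original values thus differ by at most
$$\varepsilon/4+n\varepsilon_0+2b\le\varepsilon,$$
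which proves (4.8).

The oscillation of $E$ is at most $2$. By (4.8), the pair $(\{0\},128\varepsilon^{-1}\mathcal V)$ controls $E$ within $\varepsilon$. Hence
$$\rho_0(E,\varepsilon)\le C\varepsilon^{-4}\ell^5\delta^{-3}h\le C\ell^{11}\varepsilon^{-7}h.$$
This is (4.2). The last assertion of the theorem follows by combining (3.1), $\rho\le\rho_0$, (4.2) and (4.1). ∎

## 5. Two nonlinear benchmarks

The first benchmark aggregates many time-weighting schemes. It includes the worst case over finitely many nonincreasing discount functions, since a nonincreasing probability vector satisfies $w_n\le1/(n+1)$.

**Proposition 5.1 (Many diffuse weights).** Let $w^1,\ldots,w^M$ be supported on $[0,N/2)$, with $\|w^j\|_1\le1$ and $|w_n^j|\le1/(n+1)$. Let
$$E(x)=f(\langle w^1,x\rangle,\ldots,\langle w^M,x\rangle),$$
where $f$ is 1-Lipschitz in the sup norm. For $0<\varepsilon\le1$,
$$K(E,\varepsilon)\le C\ell^8\varepsilon^{-2}\log(2M).$$
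For all sufficiently large $N$, some evaluation of this form with $M=N/2$ requires dimension at least $cN$ at accuracy $1/8$ if $T$ is affine, even with an arbitrary output map.

*Proof.* The set $\mathcal V=\{w^j\}$ controls $E$ with $U=\{0\}$. Each $\|w^j\|_*\le1$, so $\omega(\mathcal V)^2\le2\log(2M)$. Apply (3.1).

For the lower bound, put $n=N/2$. Let the vectors $nw^j$ be the rows of a uniformly random $n\times n$ sign matrix, and let $E(x)=\max_j|\langle w^j,x\rangle|$.

If $T$ is affine and the dimension is $k$, the state after $N$ sweeps is an affine function of the stream. So there is a subspace $V\subset\mathbb R^n$ of dimension at most $k$ such that all of $V^\perp\cap[-1,1]^n$ is confusable with zero. Accuracy $1/8$ forces $E\le1/4$ on this set. By duality, each $w^j$ is within $\|\cdot\|_1$-distance $1/4$ of $V$. Some matrix of rank at most $k$ therefore has the correct sign in at least three quarters of the entries.

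For $1\le k\le n/2$, Warren's bound [7] allows at most $(Cn/k)^{2kn}$ sign patterns of such matrices. Each pattern attains the required agreement with probability at most $e^{-n^2/8}$. A union bound excludes $k\le cn$ with positive probability. ∎

The second benchmark applies a nonlinearity to each of several accounting periods.

**Proposition 5.2 (Periodwise nonlinearity).** Divide $[0,N/2)$ into $m$ equal intervals, let $\bar x_j$ be the mean of $x$ on the $j$th, and put $E(x)=\frac1m\sum_j|\bar x_j|$. Then
$$cm/\ell\le K(E,1/15)\le C\ell^8m.$$

*Proof.* The weights that equal $\pm2/N$, with constant sign on each interval, control $E$ and have width $\omega\le\sqrt m$. This gives the upper bound.

For the lower bound, choose at least $e^{m/8}$ sign patterns on the intervals with pairwise Hamming distances at least $m/4$. For two such streams $x,x'$, the context $B[y]=(y-x)/2$ gives $d_E(x,x')\ge1/4$. Thus $h(E,1/5)\ge m/8$, and (4.1) applies. ∎

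## 6. Related work and discussion

### 6.1 Relation to realization and recursive-state theories

The closest result is Xu's exact theorem [1], from which we take the expected-stream formulation and the one-hole contexts. Andersson and Yehudayoff [8] prove related lower bounds for continuous algorithms that compute a convolution exactly. Approximation by linear states is the subject of Hankel-norm theory [5], and Song [9] obtains sharp rates for power-law kernels. Wang, Li and Li [10] give necessary conditions for approximating nonlinear functionals by recurrent networks under a parameter-stability hypothesis. Theorem 3.1 has no regularity hypothesis on the evaluation or the backup. Its converse draws its strength from the mixtures that Markov chains supply.

For return distributions, Rowland et al. [11] study exact and approximate Bellman closedness of statistics, and Marthe, Garivier and Vernade [12] characterize the continuous functionals that distributional dynamic programming optimizes. Those results concern the law of a cumulative reward, whereas our evaluations act on the sequence of stage means.

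Apart from the factor $\sqrt{n+1}$, the width (1.2) of a set of gradients is Eldan's gradient complexity [13], which refines a condition of Chatterjee and Dembo [14] for mean-field approximation. Theorem 4.1 shows that, for Lipschitz evaluations and with the stated losses, a condition of this kind is both necessary and sufficient for dynamic programming. Extracting linear statistics from an arbitrary algorithm is analogous to the theorem of Li, Nguyen and Woodruff for turnstile streams [15]. Here the backup itself cannot always be made affine without a large cost, by Proposition 5.1.

### 6.2 Sources of the techniques

The block hierarchy follows the merge-and-reduce method [16] and exponential histograms [17]. Its compression step is taken from [2, 3]. Lemma 2.1(a) is a form of Smolyak's lemma on linear recovery [18], and obtaining nets from low-rank approximations is familiar from [19]. Spanners come from Auerbach's determinant argument. The power trick in Lemma 3.3 is standard in eigenvalue estimates, and the exchangeability step in Lemma 3.4 is the sampling argument of [20].

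Selecting disjoint spikes goes back to Kadec and Pełczyński. Lemma 4.2 combines an energy-increment argument, as in weak regularity [21], with an information-theoretic direct sum, as in [22]. The sampling in Section 4.2 is Maurey's empirical method.

### 6.3 Scope and limitations

The exponents have not been optimized. Theorem 3.1 is uniform in accuracy but determines the dimension only polynomially. Theorem 4.1 is linear in the dimension, but its upper bounds are informative only when the horizon exceeds a fixed power of $\ell/\varepsilon$. We do not know whether one theorem can have both advantages.

The lower bounds use linear averaging of successor states. They do not cover arbitrary nonlinear rules for combining successors. The upper bound uses synchronous sweeps, and it bounds the size of the value vector rather than the cost of computing $T$ or $o$. Nothing is asserted about optimization over policies.

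## 7. Conclusion

A recursion that averages successor values can propagate a few shift-invariant statistics exactly and a family of small Gaussian width approximately. Every evaluation that such a recursion approximates is determined, on a smaller reward range and with a constant loss in accuracy, by statistics of these two kinds. For 1-Lipschitz evaluations, one-hole substitutions already reveal the cost. Up to the powers of $(\log N)/\varepsilon$ in Theorem 4.1,
$$\boxed{\text{Bellman dimension}\ \approx\ \text{effective temporal rank}\ \approx\ \text{contextual entropy}.}$$
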